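# Worst-Case Backhaul Cost of Downlink Multicell Coordinated Beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how many bits base stations (BSs) must exchange to approximately maximize the weighted sum-rate with linear beamforming. The network has $M$ cells, $N$ single-antenna users per cell, $n=MN$ users in total, and $K$ antennas per BS, where $N\le K\le n$. Each BS knows only its own share of the $MnK$ channel coefficients. Fix $\rho,\delta>0$, and suppose that $M$ exceeds a constant depending on $\rho$, that $n$ is large, and that the signal-to-noise ratio (SNR) may reach a sufficiently large power of $n$. We prove that, for suitable user weights, every protocol that guarantees a fraction $\rho$ of the optimum exchanges at least $MnK/n^{\delta}$ bits in the worst case. Equal weights suffice if $M\ge n^\delta$. The bound allows unlimited interaction, randomness and computation, and broadcasting all the channels matches it up to the factor $n^\delta$ and a logarithm. We also show that compression is possible at moderate SNR. For fixed $M$, weights at most one and beamformed SNRs of order at most $N$, one round of $N^{2-\Omega(1)}$ bits determines interference prices whose best responses are within $\epsilon N$ nats of the global optimum, for any fixed $\epsilon>0$. This protocol is not computationally efficient.

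**Index Terms**—Backhaul, base station coordination, beamforming, communication complexity, interference pricing, weighted sum-rate.

## I. Introduction

Coordinated beamforming requires base stations (BSs) to act on channel state information (CSI) that none of them holds in full. The simplest remedy is to send all the CSI over the backhaul. Decentralized algorithms try to avoid this cost by exchanging short summaries, such as interference prices.

Escudero Garzás, Hong, Garcia and García-Armada [1] make this saving their figure of merit. They count the units of information that cross the backhaul, and their simulations show that pricing, even within a cluster of BSs, loses little sum-rate. This leaves a basic question open. How much information does the best possible mechanism need in order to *guarantee* a good sum-rate?

In this paper we answer the question for high signal-to-noise ratio (SNR), up to an arbitrarily small power of the network size. If there are enough cells, and at least as many antennas as users per cell, then guaranteeing even one percent of the optimal weighted sum-rate costs nearly as much in the worst case as exchanging all the CSI. We then show that, for a fixed number of cells at moderate SNR, a vanishing number of bits per channel coefficient suffices to come within any fixed loss per user of the global optimum.

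Section II reviews earlier work, and Section III defines the model. Section IV states the bounds and introduces the problem on which the lower bound rests. Section V embeds that problem in a wireless network. Section VI presents the protocol for moderate SNR, and Section VII concludes. The longer proofs are in the appendices.

## II. Literature Review and Summary of Contributions

Interference pricing [1], [2], the weighted minimum mean-square error (WMMSE) algorithm [3] and iterative coordinated beamforming [4] aim at stationary points of the weighted sum-rate maximization (WSRM) problem. Khan [5] recently identified the tightest surrogate that is linear in the interference. These works do not bound the information needed to approach the global optimum. Neither does the NP-hardness of WSRM [6], which concerns computation.

Information exchange has been analyzed for random channels. Tajer and Wang [7] study the exchange needed to retain the sum-rate scaling law. For large-system power minimization, it suffices to share channel statistics [8]. Our results assume no channel distribution.

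Nisan and Segal [9] relate the communication needed for efficient allocation to supporting prices. The closest lower bound to ours is that of Halldórsson *et al.* [10], who show that approximating the clique number of a distributed graph takes a nearly quadratic number of bits. Independent sets can be encoded in scalar interference channels [6], so this suggests a bound of about $M^2$. It does not show that antennas, or multiple streams per cell, add to the cost. Distributed linear systems, which we use as an intermediate problem, are studied in [11].

Our contributions are as follows, with the precise assumptions given in the theorems.

1. *A nearly tight lower bound.* For $N\le K\le n$, enough cells and polynomially large SNR, any constant fraction of the optimum costs $MnK/n^\delta$ bits in the worst case (Theorem 1).
2. *Three cells.* In the same antenna and SNR regime, three cells already need $N^{2-\delta}$ bits for any fraction above $2/3$ (Theorem 2).
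3. *Compression at moderate SNR.* For fixed $M$ and beamformed SNR $O(N)$, a subquadratic number of bits gives an additive loss of at most $\epsilon N$ (Theorem 3).

The proofs use Shamir's secret sharing [13], the view of linear constraints as a span program [14], and a direct-sum argument in the style of [12]. Theorem 3 combines the WMMSE identity [3] with the estimator of Li, Nguyen and Woodruff [15], which inserts independent random projections into a trace.

*Notation:* We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\otimes$ is the Kronecker product, and $\dagger$ is the pseudoinverse.

## III. System Model and Problem Formulation

There are $M$ BSs with $K$ antennas each. BS $m$ serves a set $\mathcal N_m$ of $N$ single-antenna users, and $n=MN$. Let $m(j)$ be the BS of user $j$, and let $\mathbf h_{m,j}\in\mathbb C^K$ be the channel from BS $m$ to user $j$. Noise powers and power budgets are normalized to one. Beamformers $\mathbf w_j\in\mathbb C^K$ give

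$$S_j=|\mathbf h_{m(j),j}^H\mathbf w_j|^2,\qquad I_j=1+\sum_{j'\ne j}|\mathbf h_{m(j'),j}^H\mathbf w_{j'}|^2,\qquad \gamma_j=S_j/I_j .$$

For publicly known weights $\alpha_j\in[0,1]$, the problem is

$$\max\ R=\sum_j\alpha_j\ln(1+\gamma_j)\quad\text{s.t.}\quad\sum_{j\in\mathcal N_m}\|\mathbf w_j\|^2\le1\ \ \forall m. \tag{WSRM}$$

Its optimal value is $R^*$. For $\Gamma\ge2$, let $\mathcal H(\Gamma)$ be the set of channels in which every link has beamformed SNR $\|\mathbf h_{m,j}\|^2\le\Gamma$, and every nonzero direct link has SNR at least $1/\Gamma$.

As in [1], each BS knows its channels to all users, and user data are not shared. All other information must reach a BS through the backhaul. In particular, over-the-air measurements of other cells' transmissions are not available for free.

*Definition 1:* In a *protocol*, the BSs share a random string and take turns broadcasting bits. The next speaker is determined by the string and the bits sent so far. At the end, each BS chooses feasible beamformers for its users. The *cost* is the largest possible total number of bits. The protocol has *guarantee* $\rho$ on a set of channels if $\mathbb E R\ge\rho R^*$ for every channel in the set.

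Computation and the number of rounds are unrestricted.

## IV. Backhaul Cost of a Guaranteed Sum-Rate

### A. Upper and Lower Bounds

Exchanging all the CSI gives the benchmark.

*Proposition 1:* Fix $\rho<1$ and let $K\le n$. For any weights, guarantee $\rho$ on $\mathcal H(\Gamma)$ is attainable at cost $O(MnK\log(n\Gamma))$.

*Proof:* Each BS broadcasts its coefficients, rounded toward zero with precision $\vartheta$. All BSs then select the same optimum of the rounded problem. Let $\bar\alpha$ be the largest weight of a user with a nonzero direct link. Rounding changes $R$ by at most $\bar\alpha\vartheta(n\Gamma)^{O(1)}$, uniformly over feasible beamformers, while $R^*\ge\bar\alpha\ln(1+1/\Gamma)$. Hence $\vartheta=(1-\rho)(n\Gamma)^{-O(1)}$ suffices. ■

Our main result is that this benchmark is nearly optimal, however small $\rho$ is.

**Theorem 1:** For every $\rho\in(0,1)$ there is $M_0$, and for every $\delta>0$ there are $C$ and $n_0$, such that the following holds. Let

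$$M\ge M_0,\qquad n\ge n_0,\qquad N\le K\le n,\qquad \Gamma\ge n^C .$$

Then there are weights for which every protocol with guarantee $\rho$ on $\mathcal H(\Gamma)$ costs at least $MnK/n^{\delta}$ bits. If $M\ge n^\delta$, this holds with equal weights.

For example, consider any mechanism that broadcasts $O(n)$ prices of $O(\log n)$ bits per iteration. In the setting of Theorem 1 it needs $\Omega(MK/(n^\delta\log n))$ iterations, whatever its price update rule.

A version of the bound holds for small clusters.

**Theorem 2:** Fix $M\ge3$, $\rho\in(2/3,1)$ and $\delta>0$. There is $C$ such that, for all large $N$, all $N\le K\le n$ and all $\Gamma\ge N^C$, there are weights for which guarantee $\rho$ on $\mathcal H(\Gamma)$ costs at least $N^{2-\delta}$ bits.

Both theorems are proved in Appendix E. We may assume $\delta\le1/2$. For Theorem 1 we set

$$\varepsilon=\frac{\rho}{100},\quad \tau=\Big\lceil\frac1\varepsilon\Big\rceil,\quad g=\Big\lceil\frac{50}\varepsilon\Big\rceil+1,\quad \mu_0=8g,\quad M_0=\tau\mu_0,\quad \beta=\frac{\delta}{100\tau}. \tag{1}$$

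Until the end of Section V, $n$ is large and implied constants depend only on $\rho$ and $\delta$.

### B. Two Matrix Constructions

The first construction is a numerically stable erasure code.

*Proposition 2:* For $n>75$ and $D\le n/2$, there is an $n\times D$ integer matrix $\mathbf G(D)$ with entries in $[1,n^5]$ such that every submatrix $\mathbf G_{\mathcal S}$ of $2D$ rows satisfies $\|\mathbf G_{\mathcal S}\mathbf x\|\ge\|\mathbf x\|$ for all $\mathbf x\in\mathbb C^D$.

We write $\mathbf G_j(D)$ for row $j$. The second construction stores many numbers in one matrix, so that any one of them can be applied to many streams at once.

*Proposition 3:* For $\beta\in(0,1)$ there are integers $r\ge2$ and $r'\le r^{1+\beta}$, a power of two $J\in[r^{2-\beta},r^2]$, a linear map $\mathbf E:\mathbb R^J\to\mathbb R^{r'\times r'}$, and real matrices $\mathbf P_v,\mathbf Q_v$ such that

$$\mathbf P_v\,\mathbf E(\mathbf a)\,\mathbf Q_v=a_v\mathbf I_r\qquad\text{for all }\mathbf a\in\mathbb R^J,\ v\in[J]. \tag{2}$$

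*Proof of Propositions 2 and 3:* See Appendix A. ■

### C. A Hard Problem for the Backhaul

Let $\mu_0\le\mu\le n/4$ and $T\le n^4$. Put $k=\lfloor\mu/g\rfloor\ge8$ and $d=2\mu$, and choose a prime $p\in[n^{g-1},n^g]$. There are $\mu$ players. For each index $\iota\in[T]$, player $m$ holds an affine function $a_{m,\iota}:\mathbb F_p^k\to\mathbb F_p$. We compare two input distributions.

- Under $\mathbb P_0$, all the functions are independent and uniform.
- Under $\mathbb P_1$, we draw $\iota$ and $x\in\mathbb F_p^k$ uniformly, and condition on $a_{m,\iota}(x)=0$ for all $m$.

Channels act over the complex numbers, so we remove the modulus. Let $\mathbf y\in\mathbb R^d$ consist of $kg\le\mu$ coordinates $y_{i,s}$ with $i\in[k]$ and $0\le s<g$, of $\mu$ coordinates $z_m$, and of unused padding. If $a_{m,\iota}(x)=a_0+\sum_ia_ix_i$ with $0\le a_0<p$, define the real affine function

$$f_{m,\iota}(\mathbf y)=a_0+\sum_{i,s}(a_in^s\bmod p)\,y_{i,s}-p\,z_m .$$

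Let $\mathcal Y$ be the set of vectors $\mathbf G_{\mathcal S}^\dagger\boldsymbol\eta$, where $\mathbf G_{\mathcal S}$ consists of $2d$ rows of $\mathbf G(d)$ and $\boldsymbol\eta$ has integer entries in $[0,n^9)$. Then $|\mathcal Y|\le n^{20d}=n^{40\mu}$.

*Definition 2:* An input is *solvable* if some $\iota$ and some integer vector $\mathbf y\in[0,n^2]^d$ satisfy $f_{m,\iota}(\mathbf y)=0$ for all $m$. It is *separated* if, for every $\iota$ and every $\mathbf y\in\mathcal Y$, fewer than $\varepsilon\mu$ players have $|f_{m,\iota}(\mathbf y)|<1/2$.

*Proposition 4:*

(i) The input is always solvable under $\mathbb P_1$. It is separated with probability $1-o(1)$ under $\mathbb P_0$.

(ii) For any test based on at most $T\mu^2$ broadcast bits, the acceptance probabilities under $\mathbb P_0$ and $\mathbb P_1$ differ by $o(1)$.

*Proof:* See Appendix B. ■

## V. Embedding the Problem in the Channels

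A user served at a high rate must be nearly nulled by the other strong beams. The set of served users therefore imposes linear constraints on the BSs. We build $\tau$ levels of cells so that any substantial set of served users on one level spells out a candidate solution. A BS on a later level can null these users and still reach its own only if the candidate passes its test. On a separated input, this leaves essentially one of the $\tau$ levels in use.

### A. Network Layout

Take $r,r',J$ from Proposition 3, and fix the following constants.

- $\kappa$ is a multiple of $\log J$ larger than $11/\beta$, and $L=\lceil4\kappa/\varepsilon\rceil$.
- $\mathbb F$ is a finite field of characteristic two with at least $L$ elements. We identify $[L]$ with distinct elements of $\mathbb F$.
- $\Sigma$ is the set of polynomials over $\mathbb F$ of degree less than $\kappa$, and $e=\lceil8|\Sigma|/\varepsilon\rceil$.

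Let $\Delta$ be the least multiple of $eL$ that is at least $n^{3\beta}$.

Each level $t\in[\tau]$ has $A$ *clusters* of $c$ cells. Each player operates $c/\mu$ cells of every cluster. A cell on level $t$ has $b_t$ *slots*, and its users have weight $1/(cb_t)$. Table I gives the parameters, with $N'=\max\{1,N/\Delta^3\}$. The remaining case $M\ge\Delta^3>K$ is simpler and is treated in Appendix E.

**TABLE I. Parameters of the network**

| | Case 1: $M,K\ge\Delta^3$ | Case 2: $M<\Delta^3$ |
|---|---|---|
| $\mu$ | $\lfloor\min\{M,K/N'\}/\Delta^2\rfloor$ | $\mu_0$ |
| $c$ | $\mu\Delta$ | $\mu_0$ |
| $b$ | largest power of $r$ at most $N'$ | largest power of $r$ at most $N/\Delta^{\tau+1}$ |
| $b_t$ | $b$ | $b\Delta^{\tau+1-t}$ |
| $A$ | a prime in $[M/(2\tau cn^\beta),\,M/(\tau cn^\beta)]$ | $1$ |

In both cases $c\ge\mu\ge\mu_0$, and

$$\Delta\mid cb_t,\qquad cb_t\ge\Delta\mu b_{t'}\ \ (t<t'),\qquad \mu b_tn^{2\beta}\le K. \tag{3}$$

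In Case 1 the weights are equal and $A>\tau$. We number the clusters of each level by $\mathbb F_A$. A *line* $\theta\in\mathbb F_A^2$ contains cluster $\theta_0+\theta_1t$ of level $t$. In Case 2 there is a single line, which contains all the clusters. In either case, two clusters on different levels lie on exactly one line.

Write $b=r^\nu$, let $\mu'$ be the largest power of two at most $\mu$, and put $\mathcal V=[\mu']\times[J]^\nu$. Then $\mu b^{2-\beta}/2\le|\mathcal V|\le n^2$. The indices of Section IV-C are the pairs $\iota=(\theta,v)$ with $v\in\mathcal V$, so $T=A^2|\mathcal V|\le n^4$.

In Case 1, the bounds $\mu\ge K/(2N\Delta^2)$ and $b\ge N/(r\Delta^3)$ give $T\mu^2=\Omega(MnKn^{-33\beta})$. In Case 2, the bounds $b\ge n/(r\Delta^{\tau+4})$ and $MnK\le\Delta^3n^2$ give $T\mu^2=\Omega(MnKn^{-(6\tau+34)\beta})$. Thus

$$T\mu^2\ge MnK\,n^{-\delta/2}. \tag{4}$$

### B. Messages Carried by the Served Users

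A *message* is a pair $(v,\eta)$, where $v\in\mathcal V$ and $\eta$ is a nonnegative integer of $\lfloor8\log n\rfloor+1$ bits. We write it as a string $\sigma\in\Sigma^\ell$ whose digits hold $\kappa\log|\mathbb F|$ bits each. The element of $[\mu']$, the element of $[J]^\nu$ and $\eta$ occupy separate digits, and no symbol of $[J]$ is split between digits. Unused bits are written as zero and ignored on reading. Every string in $\Sigma^\ell$ therefore represents a message.

The $cb_t$ slots of a cluster are divided equally into $e\mu$ *sites* $q$. The slots of a site are divided equally into $L$ *types* $i$. Each slot has one user for every *label* $\lambda\in\mathbb F^\ell$. The *label of type $i$* of a string $\sigma$ is $(\sigma_1(i),\dots,\sigma_\ell(i))$.

There are $|\mathbb F|^\ell=O(n^{10/\kappa})\le n^\beta$ labels. In Case 2, the users of a cell fit in one physical cell, since $b_tn^\beta\le N$. In Case 1, we realize each cell by one physical BS per label, all with identical channels. This takes at most $\tau Acn^\beta\le M$ BSs, with $b\le N$ users each. Unused BSs and users have zero channels.

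For a beamformer $\mathbf w$ on level $t$, let $\mathbf u$ denote its first $b_t$ coordinates. Call a set of triples $(q,i,\lambda)$ *readable* if it consists of $2d|\Sigma|$ sites, $\kappa$ types for each of these sites, and one label for each of these site–type pairs.

*Proposition 5:* For each level $t$, player $m$ and line $\theta$, there are real $D_t\times K$ matrices $\mathbf Z_{q,i,\lambda}$ of norm $n^{O(1)}$, with $D_t=O(b_tn^\beta\log n)$. They are determined by the input of player $m$ and have the following properties.

(i) Suppose that $\mathbf y\in[0,n^2]^d$ is an integer vector with $f_{m,\theta,v}(\mathbf y)=0$. Let $\lambda(q,i)$ be the label of type $i$ of the message $(v,\mathbf G_q(d)\mathbf y)$. Then every $\mathbf u$ extends to a vector $\mathbf w$ with $\|\mathbf w\|\le n^{O(1)}\|\mathbf u\|$ and $\mathbf Z_{q,i,\lambda(q,i)}\mathbf w=0$ for all $q,i$.

(ii) Every readable set $\mathcal T$ determines a pair $(v,\mathbf y)\in\mathcal V\times\mathcal Y$, independent of $t$, $m$ and $\theta$, such that for all $\mathbf w\in\mathbb C^K$,

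$$|f_{m,\theta,v}(\mathbf y)|\,\|\mathbf u\|\le n^{O(1)}\max_{(q,i,\lambda)\in\mathcal T}\|\mathbf Z_{q,i,\lambda}\mathbf w\|. \tag{5}$$

*Proof:* See Appendix C. ■

### C. The Channels and Their Sum-Rate

Let $\Lambda>1$. Consider a BS on level $t$ operated by player $m$. Its channel $\mathbf h$ to user $j\in[n]$ is defined by

$$\frac{\mathbf h^H\mathbf w}{\sqrt\Lambda}=\begin{cases}u_x,& j\text{ is in slot }x\text{ of the same cell},\\ n^2\,\mathbf G_j(b_t)\,\mathbf u,& j\text{ is in another cluster of level }t,\\ \mathbf G_j(D_t)\,\mathbf Z_{q,i,\lambda}\mathbf w,& j\text{ is on a level earlier than }t,\\ 0,&\text{otherwise.}\end{cases} \tag{6}$$

In the third line, $q,i,\lambda$ are the site, type and label of $j$. The matrix is the one for $t$, $m$ and the line through the two clusters. Each player can form the channels of its BSs without communication.

*Proposition 6:* If $\Lambda$ is a sufficiently large fixed power of $n$, then $R^*\ge\frac12\tau\ln\Lambda$ on solvable inputs and $R^*\le4\varepsilon\tau\ln\Lambda$ on separated inputs.

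*Proof:* See Appendix D. ■

The upper bound covers all beamformers and power allocations, including those that do not null interference.

## VI. Sketched Interference Pricing Algorithm

We now assume that $M$ is fixed and that

$$\|\mathbf h_{m,j}\|^2\le\Gamma_0N\qquad\forall m,j. \tag{7}$$

This is the scaling obtained with $K=O(N)$ antennas at a fixed transmit SNR. The channels may otherwise be arbitrary. The notation of this section is independent of Sections IV and V.

**Theorem 3:** Fix $M$, $\Gamma_0$ and $\epsilon>0$. There is $c>0$ such that, for all large $N$, all $K$ and all weights in $[0,1]$, a deterministic protocol attains $R\ge R^*-\epsilon N$ on every channel satisfying (7). Each BS broadcasts a single message of at most $N^{2-c}$ bits, which depends only on its own channels.

For $K\ge N$ this is at most $N^{-c}$ bits per channel coefficient. The guarantee is additive. It gives a small relative loss when $R^*$ is of order $N$.

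To describe the protocol, introduce interference prices $\boldsymbol\pi\in[0,1]^n$ and auxiliary weights $\boldsymbol\omega\in[1,\bar\omega]^n$, where $\bar\omega$ is a constant. Define

$$U_0=\sum_j\big[\alpha_j(\ln\omega_j+1-\omega_j)-\pi_j\big],$$

$$U_m=\sum_{i\in\mathcal N_m}\Big[2\sqrt{\alpha_i\omega_i\pi_i}\,\mathrm{Re}(\mathbf h_{m,i}^H\mathbf w_i)-\sum_j\pi_j|\mathbf h_{m,j}^H\mathbf w_i|^2\Big]. \tag{8}$$

Let $\Phi_m(\boldsymbol\omega,\boldsymbol\pi)$ be the maximum of $U_m$ under the power constraint of BS $m$. The key fact is that a short message describes $\Phi_m$ at all prices simultaneously.

**Algorithm 1** Sketched interference pricing

1. **Information exchange:** Each BS removes the large eigenvalues of its channel Gram matrix and broadcasts a constant number of low-rank sketches of the remainder.
2. **Estimation:** From the sketches, all BSs form the same estimates $\widehat\Phi_m$ of the functions $\Phi_m$.
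3. **Price selection:** All BSs select the same near-maximizer $(\boldsymbol\omega,\boldsymbol\pi)$ of $U_0+\sum_m\widehat\Phi_m$.
4. **Best response:** BS $m$ maximizes the concave function $U_m$, using its exact channels.

*Proof of Theorem 3:* Appendix F specifies the sketches and the estimates, and bounds the loss. ■

Step 3 is a nonconvex global search, so the algorithm saves backhaul but is not computationally efficient.

## VII. Conclusion

For $N\le K\le n$, enough cells and polynomially large SNR, the worst-case backhaul cost of any constant fraction of the optimal weighted sum-rate is $MnK$ bits, up to an arbitrarily small power of $n$. A mechanism that saves substantially more must rely on assumptions about the channels or the weights. Moderate SNR is one such assumption: with a fixed number of cells, it allows a small additive loss per user with a subquadratic number of bits.

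Our hard channels are highly structured, and the lower bounds make no claim about typical fading. They also leave open the case of two cells and the dependence on $K$ when $K<N$. Finally, we do not know whether $N^{1+o(1)}$ bits suffice in Theorem 3.

## Appendix A: Proof of Propositions 2 and 3

*Proposition 2.* It suffices to treat real vectors. Draw the entries independently and uniformly from $[n^5]$. A unit vector $\mathbf x$ has a coordinate of magnitude at least $D^{-1/2}$, so

$$\Pr(|\mathbf G_j\mathbf x|\le2)\le5\sqrt n/n^5 .$$

Take an $n^{-6}$-net of the unit sphere with at most $(3n^6)^D$ points. Since $\|\mathbf G_{\mathcal S}\|\le n^6$, a unit vector with $\|\mathbf G_{\mathcal S}\mathbf x\|<1$ yields a net point $\mathbf x'$ with $\|\mathbf G_{\mathcal S}\mathbf x'\|<2$. The probability that this occurs for some $\mathcal S$ is at most

$$n^{2D}(3n^6)^D(25n^{-9})^D=(75/n)^D<1 .$$

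*Proposition 3.* Let $\mathcal P_s$ be the space of real polynomials of degree at most $s$ in variables $z_1,\dots,z_h$. For a polynomial $F(\mathbf z,\boldsymbol\xi)$ in $2h$ variables, let $\widehat F$ be the differential operator obtained by replacing $\xi_i$ with $\partial_i$, with all derivatives placed on the right.

For a point $(\mathbf x,\mathbf x')\in\mathbb R^{2h}$, put $\mathcal L=\sum_i(x_i\partial_i-x_i'z_i)$. Its commutators are $[\mathcal L,z_i]=x_i$ and $[\mathcal L,\partial_i]=x_i'$. By the product rule, $[\mathcal L,\widehat F]$ is the operator associated with the derivative of $F$ in the direction $(\mathbf x,\mathbf x')$. If $F$ is homogeneous of degree $s$, taking $s$ commutators gives

$$\sum_{i=0}^s(-1)^i\binom si\mathcal L^{s-i}\widehat F\mathcal L^i=s!\,F(\mathbf x,\mathbf x')\,\mathrm{Id}. \tag{9}$$

For fixed $h$, these homogeneous polynomials form a space of dimension $\Theta(s^{2h-1})$. Let $J$ be the largest power of two not exceeding this dimension. Choose $J$ points with linearly independent evaluation functionals, and a linear map $\mathbf a\mapsto F_{\mathbf a}$ such that $F_{\mathbf a}$ takes the value $a_v$ at point $v$. Let $\mathcal L_v$ be the operator of point $v$, and define three maps.

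- $\mathbf Q_v$ sends $u\in\mathcal P_s$ to $(\mathcal L_v^iu)_{i=0}^s\in\mathcal P_{2s}^{s+1}$.
- $\mathbf E(\mathbf a)$ applies $\widehat F_{\mathbf a}$ to each component, with values in $\mathcal P_{3s}^{s+1}$.
- $\mathbf P_v$ sends $(u_i)_{i=0}^s$ to $\frac1{s!}\sum_i(-1)^i\binom si\mathcal L_v^{s-i}u_i$, truncated to degree $s$.

Pad with zeros to make $\mathbf E(\mathbf a)$ square. Then (9) gives (2) with $r=\Theta(s^h)$ and $r'=\Theta(s^{h+1})$. The size bounds follow by taking $h>1/\beta$ and then $s$ large. ■

## Appendix B: Proof of Proposition 4

(i) Given a common root $x$, let $y_{i,s}$ be the base-$n$ digits of $x_i$. Then $f_{m,\iota}(\mathbf y)+pz_m$ is a multiple of $p$ between $0$ and $p\mu n$. An integer $z_m\in[0,n^2]$ therefore makes $f_{m,\iota}(\mathbf y)$ zero.

Under $\mathbb P_0$, fix $\iota$ and a real vector $\mathbf y$. Given the other coefficients, at most one value of $a_0$ yields $|f_{m,\iota}(\mathbf y)|<1/2$. The players are independent, so the input fails to be separated with probability at most

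$$n^4\,n^{40\mu}\,2^\mu p^{-\varepsilon\mu}\le n^{4-9\mu}=o(1).$$

(ii) Fix the shared randomness. The inputs that produce a transcript $\mathcal R$ form a product set. Hence the players remain independent under $\mathbb P_0(\cdot\mid\mathcal R)$. Let $\nu_m$ be the conditional law of $a_{m,\iota}$, and let $\varphi_m$ be its density with respect to the uniform law. Then

$$\mathbb P_1(\mathcal R)=\mathbb P_0(\mathcal R)\,\mathbb E_\iota W(\mathcal R,\iota),\qquad W=p^{-k}\sum_x\prod_m p\,\nu_m\{a:a(x)=0\}. \tag{10}$$

Call a function $a$ *heavy* for player $m$ if $\varphi_m(a)>p^{k/4}$, and *light* otherwise. Call the tuple $(a_{m,\iota})_m$ *good* if it has at most $k/4$ heavy functions and their linear parts are linearly independent.

*Most tuples are good.* Take $\iota$ uniform and the input from $\mathbb P_0$. The relative entropy of $\nu_m$ from uniform is $\mathbb E_{\nu_m}\log\varphi_m$. By subadditivity of entropy, the sum of these quantities over all $m$ and $\iota$ is at most $\log(1/\mathbb P_0(\mathcal R))$, whose mean is at most $T\mu^2$.

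Since $\varphi\log(1/\varphi)\le1$,

$$\nu_m(\text{heavy})\,\tfrac k4\log p\le\mathbb E_{\nu_m}\log\varphi_m+1 .$$

By Markov's inequality, more than $k/4$ functions are heavy with probability at most $16(\mu^2+\mu)/(k^2\log p)$. This is $o(1)$ because $\mu\le2gk$. Moreover, some $\lfloor k/4\rfloor$ players have dependent linear parts with probability at most $\mu^{k/4}p^{k/4-k}=o(1)$. Thus the tuple is good with probability $1-o(1)$.

*Light functions reveal little about most points.* Put $\lambda_m(x)=p\,\nu_m\{a\text{ light}:a(x)=0\}$. Under the uniform law, the functions $a\mapsto p\mathbf 1[a(x)=0]-1$ are orthogonal for distinct $x$ and have squared norm $p-1$. The light part of $\varphi_m$ has squared norm at most $p^{k/4}$. Bessel's inequality gives

$$\sum_x\big(\lambda_m(x)-\nu_m(\text{light})\big)^2\le p^{1+k/4}.$$

Hence, outside a set of at most $\mu p^{3+k/4}$ exceptional points, $\lambda_m(x)\ge\nu_m(\text{light})-1/p$ for all $m$.

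*Lower bound on $W$.* Expand the product in (10) according to the set $\mathcal J$ of heavy players and their functions $a_m$. Keep only the terms with $|\mathcal J|\le k/4$ and independent linear parts. In such a term, the heavy functions have exactly $p^{k-|\mathcal J|}$ common roots. The exceptional points make up at most a fraction $\mu p^{3-k/2}\le\mu/p$ of these roots. The term is therefore at least

$$(1-\mu/p)\prod_{m\in\mathcal J}\nu_m(a_m)\prod_{m\notin\mathcal J}\big(\nu_m(\text{light})-1/p\big)^+ .$$

Removing mass at most $1/p$ from each of $\mu$ probability measures removes at most $\mu/p$ from their product. Summing the terms gives

$$W\ge(1-\mu/p)\big(\mathbb P_0(\text{good}\mid\mathcal R,\iota)-\mu/p\big).$$

By (10), every set $\mathcal E$ of transcripts satisfies $\mathbb P_1(\mathcal E)\ge\mathbb P_0(\mathcal E)-o(1)$. Apply this to $\mathcal E$ and its complement, and average over the shared randomness. ■

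## Appendix C: Proof of Proposition 5

The vector $\mathbf w$ contains $\mathbf u$, a block $\mathbf X=(\mathbf X_1,\dots,\mathbf X_d)$ with $\mathbf X_x\in\mathbb C^{b_t}$, and the auxiliary blocks introduced below. We abbreviate $\mathbf G_q=\mathbf G_q(d)$.

*Factoring the test.* Write $v=(v_0,v_1,\dots,v_\nu)$ and $f_{m,\theta,v}(\mathbf y)=\phi_{v,0}+\sum_{x=1}^d\phi_{v,x}y_x$. By linearity, (2) implies

$$(\mathbf P_{v_1}\otimes\dots\otimes\mathbf P_{v_\nu})\,\mathbf E^{\otimes\nu}(\mathbf a)\,(\mathbf Q_{v_1}\otimes\dots\otimes\mathbf Q_{v_\nu})=a_{v_1\dots v_\nu}\mathbf I_b$$

for all $\mathbf a\in\mathbb R^{J^\nu}$. Let $\mathbf B$ be the $\mu'\times(d+1)$ block matrix whose block $(v_0,x)$ is $\mathbf E^{\otimes\nu}(\phi_{(v_0,\cdot),x})\otimes\mathbf I_{b_t/b}$. Starting from $(\mathbf u,\mathbf X)$, perform the following operations.

1. Apply $\mathbf Q_{v_1},\dots,\mathbf Q_{v_\nu}$ to successive tensor factors of every block.
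2. Multiply by $\mathbf B$.
3. Select block $v_0$ by $\log\mu'$ successive halvings.
4. Apply $\mathbf P_{v_1},\dots,\mathbf P_{v_\nu}$.

This gives a factorization

$$\mathbf F_H\cdots\mathbf F_1(\mathbf u,\mathbf X)=\phi_{v,0}\mathbf u+\sum_x\phi_{v,x}\mathbf X_x,\qquad H=O(\log n). \tag{11}$$

Each factor depends on at most one digit of $v$. Attach it to that digit, and attach $\mathbf B$ to any digit of $v$. Write $\mathbf F_x(s)$ for factor $x$ when its digit has value $s$. Each digit has $O(1)$ factors attached.

The matrix $\mathbf B$ has norm $n^{O(1)}$ and the other factors have bounded norm. Hence every partial product has norm $n^{O(1)}$. All intermediate vectors have length at most $(d+1)b_tb^\beta\le dD$, where $D=\lceil2b_tn^\beta\rceil$.

*Checks.* For each site $q$, digit position $l$ and value $s\in\Sigma$, we define a vector $\mathbf C_{q,l,s}\mathbf w$.

Add blocks $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{H-1}$ to $\mathbf w$, and set $\boldsymbol\xi_0=(\mathbf u,\mathbf X)$ and $\boldsymbol\xi_H=0$. If $l$ is a digit of $v$, the check stacks the vectors

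$$(\mathbf G_q\otimes\mathbf I_D)\big(\boldsymbol\xi_x-\mathbf F_x(s)\boldsymbol\xi_{x-1}\big) \tag{12}$$

over the factors $x$ attached to $l$. Each residual is padded with zeros to length $dD$.

Number the digits of $\eta$ as $1,\dots,\ell'$, so that $\eta=\sum_l\eta_l(\sigma_l)$, where $\eta_l(s)$ is the contribution of value $s$ in position $l$. Add blocks $\boldsymbol\zeta_{q,l}$ for $0<l<\ell'$, and set $\boldsymbol\zeta_{q,0}=(\mathbf G_q\otimes\mathbf I_{b_t})\mathbf X$ and $\boldsymbol\zeta_{q,\ell'}=0$. If $l$ is a digit of $\eta$, the check is

$$\boldsymbol\zeta_{q,l}-\boldsymbol\zeta_{q,l-1}+\eta_l(s)\mathbf u. \tag{13}$$

*Shares.* For each $(q,l,s)$, add $\kappa-1$ mask blocks $\boldsymbol\psi_1,\dots,\boldsymbol\psi_{\kappa-1}$ to $\mathbf w$. Following [13], share $i$ of the check is

$$\mathbf C_{q,l,s}\mathbf w+\sum_{x=1}^{\kappa-1}i^x\boldsymbol\psi_x,$$

where $i\in[L]$ is read as a real number. Let $\mathbf Z_{q,i,\lambda}\mathbf w$ stack share $i$ of all checks $(q,l,s)$ with $s(i)=\lambda_l$. Its length is $D_t=O(b_tn^\beta\log n)$.

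We have used $O(\mu b_tn^\beta\log n)$ coordinates of $\mathbf w$, which is at most $K$ by (3).

*Proof of (i).* We have $0\le\mathbf G_q\mathbf y\le n^8$, so the messages are well defined. Let $\sigma_q$ be the string of site $q$. Set $\mathbf X=\mathbf y\otimes\mathbf u$, and define the $\boldsymbol\xi$ and $\boldsymbol\zeta$ blocks recursively so that (12) and (13) vanish at $s=\sigma_{q,l}$. The terminal conditions hold because (11) equals $f_{m,\theta,v}(\mathbf y)\mathbf u=0$ and $\boldsymbol\zeta_{q,0}=(\mathbf G_q\mathbf y)\mathbf u$. Set the masks of these checks to zero.

If $s\ne\sigma_{q,l}$, then $s(i)=\sigma_{q,l}(i)$ for at most $\kappa-1$ types $i$. Only those shares need to vanish. Choose the masks so that the share polynomial, in a variable $z$, is $\mathbf C_{q,l,s}\mathbf w\prod_i(1-z/i)$, with the product taken over those types. All blocks have norm at most $n^{O(1)}\|\mathbf u\|$.

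*Proof of (ii).* Let $\chi$ be the maximum in (5). For a site $q$ of $\mathcal T$, let $\sigma_{q,l}\in\Sigma$ interpolate the $l$th entries of its $\kappa$ labels. Then $\kappa$ shares of the check $(q,l,\sigma_{q,l})$ have norm at most $\chi$. Real Lagrange interpolation gives $\|\mathbf C_{q,l,\sigma_{q,l}}\mathbf w\|=O(\chi)$.

For each digit position of $v$, some value occurs at $2d$ or more of the $2d|\Sigma|$ sites. Choose one such value per position. These choices define $v$. By Proposition 2 and (12), every residual along the factorization for $v$ has norm at most $n^{O(1)}\chi$. Telescoping and (11) give

$$\Big\|\phi_{v,0}\mathbf u+\sum_x\phi_{v,x}\mathbf X_x\Big\|\le n^{O(1)}\chi. \tag{14}$$

Next choose a set $\mathcal S$ of $2d$ sites of $\mathcal T$, and let $\boldsymbol\eta$ list the integers in their strings. Put $\mathbf y=\mathbf G_{\mathcal S}^\dagger\boldsymbol\eta\in\mathcal Y$. Summing (13) over $l$ shows that

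$$\|(\mathbf G_{\mathcal S}\otimes\mathbf I)\mathbf X-\boldsymbol\eta\otimes\mathbf u\|\le n^{O(1)}\chi .$$

The matrix $\mathbf G_{\mathcal S}^\dagger$ is a left inverse of $\mathbf G_{\mathcal S}$ with norm at most one. Hence $\|\mathbf X-\mathbf y\otimes\mathbf u\|\le n^{O(1)}\chi$. Substituting into (14), and using $|\phi_{v,x}|\le p\le n^g$, proves (5). ■

## Appendix D: Proof of Proposition 6

*Step 1: Solvable inputs.* Let $(\theta,v)$ and $\mathbf y$ be a solution. In each cluster on $\theta$, serve the user with label $\lambda(q,i)$ in every slot of site $q$ and type $i$. For slot $x$, extend the $x$th unit vector $\mathbf u$ by Proposition 5(i), and scale the result to power $1/n$.

By (6), the served users receive no interference, and each has $\gamma_j\ge\Lambda n^{-O(1)}$. Their total weight is $\tau$. Hence $R^*\ge\tau\ln\Lambda-O(\ln n)$.

For the remaining steps, fix a separated input and arbitrary feasible beamformers.

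*Step 2: One cluster dominates each level.* Let $\mathcal U_t$ be the set of users on level $t$ with $\gamma_j\ge1/n$. Choose $j^*\in\mathcal U_t$ with the largest signal power. Let $\mathcal C_t$ be its cluster and $\mathbf u$ the first block of its beamformer. If $\mathcal U_t$ is empty, choose $\mathcal C_t$ arbitrarily.

Suppose that $2b_t$ users $j\in\mathcal U_t$ lie outside $\mathcal C_t$. Summing over them, (6) and Proposition 2 give

$$n^4\Lambda\|\mathbf u\|^2\le\sum_jI_j\le2b_t\,nS_{j^*}\le n^2\Lambda\|\mathbf u\|^2 .$$

This is impossible, since $\mathbf u\neq0$. So the users of $\mathcal U_t$ outside $\mathcal C_t$ have total weight at most $2/c$.

Users in one slot have the same channel from their own cell. Therefore $S_j+I_j$ is at least the sum of the signal powers in the slot, and the values $\gamma_j/(1+\gamma_j)$ in a slot sum to at most one. Counting $\mathcal C_t$, the rest of $\mathcal U_t$ and the remaining users separately, we obtain

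$$\sum_j\alpha_j\frac{\gamma_j}{1+\gamma_j}\le\tau\Big(1+\frac2c+\frac1c\Big)\le2\tau. \tag{15}$$

*Step 3: Few users are active at any power threshold.* Let $\Theta$ be a large fixed power of $n$. For $z\ge1$, call user $j$ *active* if $\Theta I_j\le z\le S_j$. Active users belong to the sets $\mathcal U_t$, and each slot has at most one. We claim that

$$\sum_{j\text{ active}}\alpha_j\le1+\varepsilon\tau+2\tau/c\le3\varepsilon\tau. \tag{16}$$

This is immediate if every $\mathcal C_t$ has fewer than $\varepsilon cb_t$ active users. Otherwise, let $t$ be the first level on which $\mathcal C_t$ has at least that many.

By averaging, at least $\varepsilon e\mu/2\ge2d|\Sigma|$ sites of $\mathcal C_t$ have active users in at least a fraction $\varepsilon/2$ of their slots. In each such site, at least $\varepsilon L/4\ge\kappa$ types have active users in at least a fraction $\varepsilon/4$ of their slots. For each such site–type pair, select the most frequent label among its active users. By (3), the number of active users with this label is at least

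$$\frac{\varepsilon cb_t}{4eL\mu n^\beta}=\Omega(n^{2\beta}b_{t'})\ge2D_{t'}\qquad\text{for all }t'>t .$$

We have found a readable set $\mathcal T$. Let $(v,\mathbf y)$ be the pair it determines.

Now let $j'$ be an active user in $\mathcal C_{t'}$ with $t'>t$. Let $\mathbf w$ be its beamformer, $m$ the player operating its cell, and $\theta$ the line through $\mathcal C_t$ and $\mathcal C_{t'}$. Every active user $j$ of $\mathcal C_t$ with triple $(q,i,\lambda)$ satisfies

$$\Lambda|\mathbf G_j(D_{t'})\mathbf Z_{q,i,\lambda}\mathbf w|^2\le I_j\le z/\Theta\le S_{j'}/\Theta\le\Lambda\|\mathbf u\|^2/\Theta .$$

By Proposition 2, $\|\mathbf Z_{q,i,\lambda}\mathbf w\|\le\sqrt{n/\Theta}\,\|\mathbf u\|$ for all triples in $\mathcal T$. We have $\mathbf u\ne0$, so (5) gives $|f_{m,\theta,v}(\mathbf y)|<1/2$ once $\Theta$ is large enough. This choice of $\Theta$ does not depend on $\Lambda$.

The input is separated, so fewer than $\varepsilon\mu$ players pass this test. The active users of $\mathcal C_{t'}$ therefore have weight at most $\varepsilon$. The same bound holds on earlier levels by the choice of $t$, and $\mathcal C_t$ contributes at most one. Together with Step 2, this proves (16).

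*Step 4: Integration over thresholds.* Considering $\gamma\le1$ and $\gamma\ge1$ separately gives

$$\ln(1+\gamma)\le\big(\ln(\gamma/\Theta)\big)^++2\ln(2\Theta)\frac{\gamma}{1+\gamma}.$$

Since $S_j\le\Lambda$ and $I_j\ge1$, we also have

$$\big(\ln(\gamma_j/\Theta)\big)^+=\int_1^\Lambda\mathbf 1[j\text{ is active at }z]\,\frac{dz}z .$$

Thus (15) and (16) yield $R\le3\varepsilon\tau\ln\Lambda+4\tau\ln(2\Theta)$. Both assertions follow when $\Lambda$ is a sufficiently large power of $n$. ■

## Appendix E: Proof of Theorems 1 and 2

*Theorem 1, Cases 1 and 2.* The channels (6) belong to $\mathcal H(n^C)$ for a constant $C$. Suppose that a protocol with guarantee $\rho$ costs less than $MnKn^{-\delta}$ bits. The players simulate it on these channels.

Each player then broadcasts, to precision $n^{-3}$, the signal powers of its users and the total interference it causes at each user. This determines $R$ to within one nat and takes $O(\mu n\log n)$ bits. We have $\mu\le\min\{M,K\}$ and $\max\{M,K\}\ge\sqrt n$, so this extra cost is $O(MnK\log n/\sqrt n)$. By (4), the total cost is below $T\mu^2$.

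The players accept if their estimate exceeds $10\varepsilon\tau\ln\Lambda$. Under $\mathbb P_0$, this has probability $o(1)$ by Propositions 4(i) and 6.

Under $\mathbb P_1$, the inequalities $R\le R^*$ and $\mathbb ER\ge\rho R^*$ imply that, with probability at least $\rho/2$,

$$R\ge\rho R^*/2\ge25\varepsilon\tau\ln\Lambda .$$

This contradicts Proposition 4(ii).

*Theorem 1, the case $M\ge\Delta^3>K$.* We use the following result of [12]. Suppose that $\mu$ players hold subsets of $[T]$ that are either pairwise disjoint, or have one common element and are otherwise disjoint. Deciding which, with bounded error, takes $\Omega(T/\mu^2)$ broadcast bits.

Take $c=\mu=\mu_0$ and a prime $A\in[M/(2\tau c),M/(\tau c)]$. Use one antenna and one user per cell, so that $b_t=1$ and the weights are equal. Player $m$ holds a set $\mathcal X_m$ of lines. Replace the third line of (6) by $0$ if the line through the two clusters is in $\mathcal X_m$, and by $u$ otherwise.

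A common line gives $R^*\ge\tau\ln\Lambda$. Suppose instead that the sets are pairwise disjoint, and that $\mathcal C_t$ has an active user $j$. A user $j'$ in a later cluster $\mathcal C_{t'}$ can be active only if its player holds the line through the two clusters, since otherwise $S_{j'}\le I_j<z$. So $\mathcal C_{t'}$ has at most one active user, and (16) holds. Steps 2 and 4 of Appendix D are unchanged, giving $R^*\le4\varepsilon\tau\ln\Lambda$.

Repeating the test above $O(1/\rho)$ times decides disjointness on the $A^2$ lines. The protocol must therefore cost $\Omega(M^2)-O(n\log n)$ bits. Since $N\le K<\Delta^3$, this exceeds $MnKn^{-\delta}$.

Unequal weights were used only in Case 2, which cannot occur when $M\ge n^\delta$. ■

*Theorem 2.* Use the construction of Section V with $\varepsilon=(3\rho-2)/2$, $\beta=\delta/20$, $\mu=2$, one line and two levels. Let $b$ be the largest power of $r$ at most $N/\Delta^3$.

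- Level 1 is one cell with $b_1=2\Delta^2b$ slots. Its channels do not depend on the input.
- Level 2 is one cluster of two cells, one per player, with $b_2=\Delta b$ slots each.

Users on level $t$ have weight $1/b_t$. The conditions (3) hold, with $cb_t$ read as the number of slots on level $t$, and $b_tn^\beta\le N$.

Player $m$ holds a set $\mathcal X_m\subseteq\mathcal V$. It takes $f_{m,v}$ to be the constant $0$ if $v\in\mathcal X_m$, and the constant $1$ otherwise. Proposition 5 applies, because its proof uses only that the functions are affine with polynomially bounded coefficients.

If the sets intersect, Step 1 of Appendix D with $\mathbf y=0$ gives $R^*\ge3\ln\Lambda-O(\ln n)$.

If they are disjoint, Step 3 shows that either level 1 has active weight below $\varepsilon$, or at most one cell on level 2 has active users. The total active weight is therefore at most $2+\varepsilon$. The sum in (15) is at most $3$, so Step 4 gives $R^*\le(2+\varepsilon)\ln\Lambda+O(\ln n)$.

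A protocol with guarantee $\rho$ attains $R\ge(\rho-\varepsilon/6)R^*$ with probability at least $\varepsilon/6$. Since $3(\rho-\varepsilon/6)=2+3\varepsilon/2$, a constant number of runs decides disjointness when $\Lambda$ is a large power of $n$. The cost is thus at least $\Omega(|\mathcal V|)-O(n\log n)=\Omega(n^{2-19\beta})$, which exceeds $N^{2-\delta}$ for large $N$. ■

## Appendix F: Proof of Theorem 3

*Step 1: Bounded prices nearly attain the optimum.* For $x\ge0$, the mean-square error

$$e_j(x)=1-2x\,\mathrm{Re}(\mathbf h_{m(j),j}^H\mathbf w_j)+x^2(S_j+I_j)$$

is at least $1/(1+\gamma_j)$. As in [3], it follows that

$$\ln(1+\gamma_j)\ge\ln\omega_j+1-\omega_je_j(x).$$

Take $x=\sqrt{\pi_j/(\alpha_j\omega_j)}$, multiply by $\alpha_j$ and sum. A user of weight zero contributes only $-\pi_j(S_j+I_j)\le0$ to the right side below. Hence, for all beamformers and prices,

$$R\ge U_0+\sum_mU_m. \tag{17}$$

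Conversely, take optimal beamformers, with phases chosen to make the direct gains real and nonnegative. Put

$$x_j=\frac{\sqrt{S_j}}{S_j+I_j},\qquad\omega_j=\min\{\bar\omega,1+\gamma_j\},\qquad\pi_j=\alpha_j\omega_jx_j^2\le\frac{S_j}{I_j(S_j+I_j)}\le1 .$$

User $j$ then contributes at least $\alpha_j\ln\omega_j$ to the right side of (17). This is within $(1+\gamma_j)/\bar\omega$ of its weighted rate. By (7), $\sum_j\gamma_j\le\Gamma_0n$. A large constant $\bar\omega$ therefore gives

$$\sup_{\boldsymbol\omega,\boldsymbol\pi}\Big(U_0+\sum_m\Phi_m\Big)\ge R^*-\epsilon N/4. \tag{18}$$

*Step 2: Reduction to finitely many traces.* Fix $m$, and let $\mathbf H$ have rows $\mathbf h_{m,j}^H$. Put

$$\mathbf Y=\mathbf H\mathbf H^H/N,\qquad\boldsymbol\Pi=\mathrm{diag}(\boldsymbol\pi),\qquad\mathbf B=\mathrm{diag}\big(\alpha_j\omega_j\mathbf 1[j\in\mathcal N_m]\big).$$

Then $\mathrm{Tr}\,\mathbf Y\le\Gamma_0n$. Lagrange duality for the concave problem (8), with multiplier $\lambda N$, gives

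$$\Phi_m=\inf_{\lambda>0}\Big\{\lambda N+\mathrm{Tr}\big[\mathbf B\,\psi_\lambda(\boldsymbol\Pi^{1/2}\mathbf Y\boldsymbol\Pi^{1/2})\big]\Big\},\qquad\psi_\lambda(x)=\frac x{\lambda+x}. \tag{19}$$

We make three approximations, each uniform in $(\boldsymbol\omega,\boldsymbol\pi)$.

1. Restrict to $\lambda\ge\lambda_0$. The trace is nonincreasing in $\lambda$, so the error is at most $\lambda_0N$.
2. Replace $\mathbf Y$ by the matrix $\mathbf Y'$ in which all eigenvalues above $\Upsilon$ are set to zero. By the resolvent identity, the change in $\psi_\lambda(\cdot)$ has rank at most $\Gamma_0n/\Upsilon$. Its norm is at most one, so the error is at most $\bar\omega\Gamma_0n/\Upsilon$.
3. On $[0,\Upsilon]$, replace $\psi_\lambda(x)$ by the polynomial $\frac{x}{\lambda+\Upsilon}\sum_{i=0}^{k-1}\big(\frac{\Upsilon-x}{\lambda+\Upsilon}\big)^i$. The error is at most $\bar\omega N\big(\frac{\Upsilon}{\lambda_0+\Upsilon}\big)^k$.

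Choose the constants $\lambda_0$, $\Upsilon$ and $k$, in this order, so that the total error is at most $\epsilon N/(8M)$. The polynomial has no constant term, and its coefficients are bounded uniformly for $\lambda\ge\lambda_0$. It remains to approximate

$$\mathrm{Tr}[\mathbf B(\boldsymbol\Pi\mathbf Y')^i],\qquad1\le i\le k, \tag{20}$$

to within $o(n)$, for all $\mathbf B$ and $\boldsymbol\Pi$ at once.

*Step 3: The sketches.* Let $\nu=\lceil n^{1-1/(2k)}\rceil$. Let $\mathbf Z_1,\dots,\mathbf Z_k$ be independent $n\times\nu$ matrices with independent $\mathcal N(0,1/\nu)$ entries. Put $\mathbf A_s=\mathbf Y'^{1/2}\mathbf Z_s$ and $\mathbf Y_s=\mathbf A_s\mathbf A_s^H$. We claim that, with positive probability,

$$\big|\mathrm{Tr}[\mathbf D_1\mathbf Y_1\cdots\mathbf D_i\mathbf Y_i]-\mathrm{Tr}[\mathbf D_1\mathbf Y'\cdots\mathbf D_i\mathbf Y']\big|=O(n^{1-1/(4k)}) \tag{21}$$

for all $i\le k$ and all real diagonal matrices $\mathbf D_s$ of norm at most one. By multilinearity, it suffices to consider the at most $2^{kn}$ choices with diagonal entries $\pm1$.

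With probability $1-o(1)$, every $\|\mathbf Z_s\|^2$ is at most $9n/\nu$ [17]. Replace the factors in (21) one at a time. Replacement $s$ changes the trace by $\mathrm{Tr}[\mathbf X(\mathbf Z_s\mathbf Z_s^T-\mathbf I)]$, where $\mathbf X$ depends only on $\mathbf Z_1,\dots,\mathbf Z_{s-1}$. When those matrices obey the norm bound, $\|\mathbf X\|\le\Xi=O((n/\nu)^{k-1})$.

Conditionally on them, the change is a centered quadratic form in a standard Gaussian vector. Its matrix is $\mathbf M=(\mathbf I_\nu\otimes\mathbf X)/\nu$, with $\|\mathbf M\|\le\Xi/\nu$ and $\|\mathbf M\|_F^2\le n\Xi^2/\nu$.

The Hanson–Wright inequality [16] states that such a form, with $\mathbf M$ real, exceeds $t$ in magnitude with probability at most

$$2\exp\big(-c_0\min\{t^2/\|\mathbf M\|_F^2,\ t/\|\mathbf M\|\}\big),$$

where $c_0>0$ is absolute. Apply it to the real and imaginary parts, with $t=C'\Xi n/\sqrt\nu=O(n^{1-1/(4k)})$ and $C'\ge1$. The failure probability is at most $4e^{-c_0C'n}$. For a large constant $C'$, a union bound proves (21).

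Each BS can therefore select, by a fixed rule, matrices $\mathbf A_s$ of polynomially bounded norm that satisfy (21). Rounding their entries to $O(\log n)$ bits preserves (21). The message has $O(n\nu\log n)\le N^{2-1/(3k)}$ bits for large $N$.

*Step 4: The total loss.* Define $\widehat\Phi_m$ from (19) by making the three approximations of Step 2, and replacing each trace (20) by the real part of its sketched value. For large $N$,

$$|\widehat\Phi_m-\Phi_m|\le\frac{\epsilon N}{4M}\qquad\text{for all }(\boldsymbol\omega,\boldsymbol\pi).$$

In Step 3 of Algorithm 1, choose $(\boldsymbol\omega,\boldsymbol\pi)$ within $\epsilon N/4$ of the supremum of $U_0+\sum_m\widehat\Phi_m$. At this point, $U_0+\sum_m\Phi_m$ is within $3\epsilon N/4$ of its own supremum. The best responses attain $U_m=\Phi_m$, so (17) and (18) give $R\ge R^*-\epsilon N$. ■
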